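# ADAPTIVE NONPARAMETRIC TIME SERIES REGRESSION AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative of order $m$ of a $k$-smooth regression function of $d$ variables is to be estimated in the uniform norm from a stationary time series. The strong mixing coefficients are $O(j^{-\gamma})$, the response has $s$ conditional moments, and $k$, $\gamma$ and $s$ are all unknown. Truong (1994) obtained the optimal rate $(n^{-1}\log n)^{(k-m)/(2k+d)}$ for known $k$ and geometric mixing. We construct a single estimator that has this rate whenever $s>2$ and $1/\gamma+1/s<\frac12\max\{1,d(1-1/s)/k\}$. If either inequality is reversed, no estimator has this rate, even one that knows the parameters. We then characterize, for an arbitrary family of triples $(k,\gamma,s)$, all the exponents of convergence that one estimator can attain simultaneously. In particular, minimax adaptation is possible for the smoothness alone and for the mixing rate alone. For derivatives it is impossible for both together over all mixing rates.

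*Key words and phrases:* Adaptive estimation, local polynomials, strong mixing, heavy tails, optimal rates of convergence.

## 1. Introduction

We observe $n$ consecutive terms of a strictly stationary sequence $(X_i,Y_i)$ in $\mathbb R^d\times\mathbb R$, with regression function $\theta(x)=E(Y_0\mid X_0=x)$. The quantity to be estimated is
$$T(x)=T(x;\theta)=\sum_{|\beta|\le m}q_\beta D^\beta\theta(x),$$
where the $q_\beta$ are given constants and $q_\beta\neq0$ for some multi-index of order $|\beta|=m$.

For independent data and $\theta$ of smoothness $k$, Stone (1982) showed that the optimal uniform rate is $(n^{-1}\log n)^{(k-m)/(2k+d)}$. Truong (1994, Theorem 3.3) proved that local polynomials retain this rate for time series. He assumed geometric strong mixing, bounded joint densities of $(X_0,X_j)$, more than three conditional moments and more than $4+2d/k$ unconditional moments. His bandwidth depends on $k$, and he raised the problem of choosing it from the data.

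Later work allows mixing coefficients $O(j^{-\gamma})$ with $\gamma$ sufficiently large; see Masry (1996), Hansen (2008) and Kong *et al.* (2010). Hansen's uniform bound, for instance, requires $\gamma>d+1$ among other conditions. Chen and Christensen (2015) need only $2+d/k$ moments, but their errors are martingale differences and their regressors are $\beta$-mixing. Deb and Mukherjee (2024) obtain independent-data rates in integrated losses under slow $\beta$-mixing.

Medians of local averages are studied by Ben-Hamou and Guyader (2023) for independent data and by Lovas and Tukora (2026) under strong mixing. Adaptation to smoothness with dependent data is treated by Delattre and Gaïffas (2011) and Bertin *et al.* (2026). To our knowledge, none of these works determines what can be achieved when smoothness, mixing rate and moments are all unknown.

This paper answers that question for the uniform norm. Theorem 3.1 gives Truong's conclusion, with the same power of the logarithm, for an estimator that uses none of these parameters. It does so throughout the interior of the region where that conclusion is possible. Theorem 3.2 covers all parameter values and describes every attainable trade-off between them.

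*Example 1 (Lagged regressors).* If $X_i=(Z_{i+1},\dots,Z_{i+d})$ with $d\ge2$, then $(X_0,X_1)$ has no density. We require joint densities only at large lags, so this case is not excluded.

*Example 2 (Slow mixing).* Let $k=2$ and $d=10$, with five conditional moments. Theorem 3.1 gives Stone's rate adaptively for all $\gamma>5/9$, so the mixing coefficients need not be summable. For $\gamma<5/9$ that rate is impossible.

Section 2 defines the estimators and Section 3 states the results. Section 4 contains comments and open questions, and Section 5 contains the proofs.

## 2. Nonparametric estimators

We work on $U=[0,1]^d$. A compact subset of an open set can be covered by finitely many cubes inside that set, so nothing is lost. Fix an integer $\bar k>m$, the largest smoothness to be exploited. The estimators are defined on the grid $U_n=\{0,1/n,\dots,1\}^d$ and extended to $U$ by their value at a nearest grid point.

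Let $K=\lceil\log n\rceil$, and let $G$ be a positive integer specified below. Let $N=2^J$ be the largest power of two with $3GKN\le n$, and put
$$t_i=i+\sum_{l=0}^{J-1}\lfloor i/2^l\rfloor\lfloor 2^l/J\rfloor,\qquad 0\le i<N.$$
Then $t_i\le2i$, and
$$t_i-t_{i-1}>2^l/J\quad\text{whenever $2^l$ divides }i\ge1. \tag{2.1}$$
The $GK$ sets of times $\{1+3rN+t_i:0\le i<N\}$, $0\le r<GK$, are called *segments*. Distinct segments are more than $N$ apart. Divide them into $K$ *groups* of $G$ consecutive segments.

The bandwidths are $h_j=2^{-j}$, for those $j\geq0$ with $h_j\ge n^{-1/(d+2)}$. Partition $U$ into cubes of side $h_j$, and let $Q$ be the one containing $x$. In each segment, fit a polynomial $\hat P$ of degree less than $\bar k$ by least squares to the observations with $X_i\in Q$. Take $\hat P=0$ if the fit is not unique, and compute $T(x;\hat P)$.

Each group has a smallest and a largest of these $G$ values. Using lower medians, set
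$$I_j(x)=[\,\text{median of the $K$ minima},\ \text{median of the $K$ maxima}\,].$$

**The estimator $\hat T_n$.** Take $G=G_d$, a constant depending only on $d$ that is fixed in Lemma 5.5. Let $B\geq1$; the default is $B=1$. Extend $I_j(x)$ at both ends by $B(Nh_j^d)^{-1/2}h_j^{-m}$. Start from $0$ and, for $j=0,1,\dots$ in turn, move to the nearest point of the $j$-th extended interval. The final point is $\hat T_n(x)$.

**The estimator $\tilde T_n$.** Here we are given a set $\Pi$ of triples $\pi=(k,\gamma,s)$ and a target exponent $\rho(\pi)$ for each. Take $G=K$ and $I_{-1}(x)=\{0\}$. Let $\Delta_j(x)$ be the midpoint of $I_j(x)$ minus that of $I_{j-1}(x)$. Then $\tilde T_n(x)$ is the sum of those $\Delta_j=\Delta_j(x)$ that satisfy both
$$|\Delta_j|\ge |I_j(x)|+|I_{j-1}(x)|, \tag{2.2}$$
where $|I|$ denotes length, and
$$e^{\sqrt{\log n}}\,n^{-\rho(\pi')}<|\Delta_j|<h_j^{k'-m}\log n\quad\text{for some }\pi'=(k',\gamma',s')\in\Pi. \tag{2.3}$$

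Several ingredients are borrowed. The medians follow the median-of-means principle, and the use of the range of several estimates is as in Kuchibhotla *et al.* (2024). Comparison across bandwidths goes back to Lepski (1991) and Goldenshluger and Nemirovski (1997), and thresholding to Donoho and Johnstone (1994). Index sets with gaps at every scale are used by Merlevède *et al.* (2009).

## 3. Optimal rates of convergence

A *parameter* is a triple $\pi=(k,\gamma,s)$ of real numbers with $1\le k\le\bar k$, $k>m$, $\gamma>0$ and $s>1$. For $\Lambda\ge2$, let $\mathcal P(\pi,\Lambda)$ be the class of stationary laws satisfying the following five conditions. The first controls the approximation error.

CONDITION 1. On $U$, the derivatives of $\theta$ of orders $0,\dots,\lceil k\rceil-1$ are bounded by $\Lambda$. Those of the highest order are Hölder continuous with exponent $k-\lceil k\rceil+1$ and constant $\Lambda$.

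The next two concern the design.

CONDITION 2. On $U$, the law of $X_0$ has a density with values in $[1/\Lambda,\Lambda]$.

CONDITION 3. For $j\ge\Lambda$, the law of $(X_0,X_j)$ has on $U\times U$ a density bounded by $\Lambda$.

Only a conditional moment bound is imposed.

CONDITION 4. $E(|Y_0|^s\mid X_0=x)\le\Lambda$ for $x\in U$.

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, write $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap A')-P(A)P(A')|$ over $A\in\mathcal A$ and $A'\in\mathcal B$. Let $\alpha(j)$ be this coefficient for the observations up to time $0$ and those from time $j$ on.

CONDITION 5. $\alpha(j)\le\Lambda j^{-\gamma}$ for $j\ge1$.

Let $\|\cdot\|_\infty$ be the supremum norm on $U$, and set
$$a=1-\frac1s,\qquad \zeta=\frac1s+\frac1\gamma,\qquad u=\frac ka,\qquad v=\min(u,d).$$

THEOREM 3.1. *Consider the inequalities*
$$s\ge2,\qquad \frac1\gamma+\frac1s\le\frac12\max\Big\{1,\frac{ad}k\Big\}. \tag{3.1}$$

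(1) *Let $B=1$. For every $\pi$ satisfying both inequalities strictly, and every $\Lambda$, there is a constant $c$ such that, for large $n$,*
$$\sup_{P\in\mathcal P(\pi,\Lambda)}P\Big(\|\hat T_n-T\|_\infty> c\,(n^{-1}\log n)^{(k-m)/(2k+d)}\Big)\le n^{-1/(4d)}. \tag{3.2}$$

(2) *If* (3.1) *holds with equality allowed, then* (3.2) *holds for every sufficiently large $B$, depending on $\pi$ and $\Lambda$.*

(3) *If* (3.1) *fails, there is no estimator and no $c$ for which the left side of* (3.2) *tends to zero.*

Under the hypotheses of Truong's Theorem 3.3, $s>3$ and $\gamma$ may be taken arbitrarily large. Part (1) therefore applies.

To describe what happens for general parameters, define
$$D^\circ=\max\{u+d,\ (1+1/\gamma)(u+v)\},\qquad D^*=\max\{D^\circ,\ 2k+d,\ 2k+2\zeta v\},$$
$$\rho^\circ(k,\gamma,s)=\frac{k-m}{D^\circ},\qquad \rho^*(k,\gamma,s)=\frac{k-m}{D^*}.$$
Let $\Pi$ be any set of parameters. Call $\rho:\Pi\to(0,\infty)$ *attainable* if one sequence of estimators $T_n$ satisfies
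$$\lim_n\sup_{P\in\mathcal P(\pi,\Lambda)}P\big(\|T_n-T\|_\infty>n^{-\rho(\pi)+\delta}\big)=0\quad\text{for all }\pi\in\Pi,\ \Lambda\ge2,\ \delta>0.$$

THEOREM 3.2. *The function $\rho$ is attainable if and only if*

(a) $\rho(\pi)\le\rho^*(\pi)$ *for all $\pi\in\Pi$, and*

(b) $\min\{\rho(\pi),\rho(\pi')\}\le\rho^\circ(k',\gamma,s)$ *for all $\pi=(k,\gamma,s)$ and $\pi'=(k',\gamma',s')$ in $\Pi$ with $k'<k$.*

*In that case $\tilde T_n$ attains it. The same characterization holds for the error at a fixed interior point of $U$.*

Taking $\Pi$ to be a single point shows that $\rho^*$ is the minimax exponent. Condition (b) is thus the entire price of not knowing $\pi$.

COROLLARY 3.3. (1) *If $k$ is constant on $\Pi$, or if $(\gamma,s)$ is constant on $\Pi$, then $\rho^*$ is attainable.*

(2) *Fix $s\ge2$ and admissible $k_1<k_2$, and let $\Pi=\{(k,\gamma,s):k_1\le k\le k_2,\ \gamma>0\}$. Then $\rho^*$ is attainable if and only if $m=0$ and $k_2\le d(1-1/s)$.*

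## 4. Discussions

Dependence and heavy tails produce two kinds of error. One appears as disagreement between segments, and the intervals $I_j(x)$ measure it. The other comes from episodes so rare that the sample contains none, although they contribute to $\theta$. The exponent $\rho^\circ$ describes this second error. It cannot be told apart from a real feature of a rougher regression function, which is the reason for condition (b). Pairwise conditions of this type occur in the theory of between-class moduli of Cai and Low (2005).

For an illustration, let $d=1$ and $m=0$. The minimax exponents at $(k,\gamma,s)=(2,1,4)$ and $(1,4,4)$ are $3/11$ and $1/3$. Yet every estimator has exponent at most $\rho^\circ(1,1,4)=3/14$ at one of these two parameters.

Our lower bounds are minimax statements, so the unfavorable laws vary with $n$. The upper bounds concern combinations of local polynomial fits, and we make no claim for a single least squares fit. The constant $G_d$ given by the proof is very large. Three questions remain open.

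1. Theorem 3.1 yields the optimal $L_2$ rate up to a logarithmic factor. What is the analogue of Theorem 3.2 for the $L_2$ norm?

2. Theorem 3.2 determines exponents. Outside the region (3.1), which logarithmic factors does adaptation cost?

3. On which parts of the boundary of (3.1) can (3.2) be achieved without knowledge of $\Lambda$?

## 5. Proofs

Constants $C,c>0$ may depend on $\pi,\Lambda,d,\bar k$ and the $q_\beta$. All bounds are uniform over $\mathcal P(\pi,\Lambda)$, over $x$ and over the bandwidths, and $n$ is taken large.

For a bandwidth $h$, put
$$p=h^d,\qquad \varepsilon=N^{-\gamma/(1+\gamma)},\qquad y=\min(1,\sqrt\varepsilon/p),\qquad \mu=\max\{(Np)^{-1},\ y\sqrt\varepsilon\},$$
$$b(h)=\mu^a,\qquad \sigma(h)=b(h)+(Np)^{-1/2}+\varepsilon^{a/2}y^\zeta\lambda.$$
Here $\lambda=\{1+\log(1/y)\}^{1/2}$ if $\zeta=a$, and $\lambda=1$ otherwise. Since $a+\zeta=1+1/\gamma$,
$$\varepsilon^{a+\zeta}=N^{-1},\qquad \varepsilon^{a/2}y^\zeta=\min\{\varepsilon^{a/2},N^{-1/2}p^{-\zeta}\}. \tag{5.1}$$
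Our bandwidths satisfy $Np\ge n^c$. Also $y\ge\sqrt\varepsilon$ and $y^\zeta\lambda\le C$. Hence
$$\sigma(h)^2\le Cb(h)\le Cn^{-c},\qquad b(2h)\le b(h),\qquad \sigma(2h)\le C\sigma(h). \tag{5.2}$$

Apart from the factor $\lambda$, the three terms of $\sigma(h)$ are nonincreasing in $h$. They are at most $h^k$ exactly when $Nh^D\ge1$, with $D=D^\circ$, $2k+d$ and $2k+2\zeta v$ respectively. The function $b$ does not involve $k$. Considering $h$ on either side of the crossing point therefore gives, for every admissible $k'$,
$$\min\{b(h),h^{k'}\}h^{-m}\le N^{-\rho^\circ(k',\gamma,s)},\qquad \min\{\sigma(h),h^k\}h^{-m}\le C\sqrt{\log n}\,N^{-\rho^*(\pi)}. \tag{5.3}$$

We use three known results. For the first two see Rio (2017, Chapters 1 and 5), and for the third see Pisier (2012).

LEMMA 5.1. (1) (Davydov) *For $s>2$, $|\mathrm{cov}(Z,Z')|\le C\alpha(\sigma(Z),\sigma(Z'))^{1-2/s}\|Z\|_s\|Z'\|_s$.*

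(2) (Rio) *Suppose $|Z_i|\le H$ and $\alpha(\sigma(Z_1,\dots,Z_{i-1}),\sigma(Z_i))\le\alpha$ for each $i$. On an enlarged space there are independent $Z_i^*$, with $Z_i^*$ distributed as $Z_i$ and $E|Z_i-Z_i^*|\le8H\alpha$.*

(3) (Grothendieck) *Suppose a finite real matrix satisfies $|\sum c_{ij}x_iy_j|\le1$ for all $x_i,y_j\in[-1,1]$. Then $|\sum c_{ij}\langle x_i,y_j\rangle|\le2$ for all vectors $x_i,y_j$ in the unit ball of a real Hilbert space.*

The next lemma separates the two kinds of error. A local average fluctuates on the scale $\sigma(h)$, but its distribution can lie to one side of its mean only on the scale $b(h)$, up to logarithms.

LEMMA 5.2. *Let $Q$ be a cube of side $h=h_j$, and let $\xi_i=F(X_i,Y_i)1_Q(X_i)$ with $|F(X_i,Y_i)|\le1+|Y_i|$. Put $S=(Np)^{-1}\sum(\xi_i-E\xi_i)$, the sum being over one segment. Then*
$$E|S|\le C\sigma(h),\qquad P\big(S\ge-(\log n)^{\gamma+1}b(h)\big)\ge1/3.$$

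PROOF. Write $b=b(h)$, $\tau=\mu^{-1/s}$ and $w=\max(\mu,p)$. Then $\tau\mu=\tau^{1-s}=b$, $Np\mu\ge1$ and $\mu w\ge\varepsilon$. Let $L$ be the largest power of two not exceeding $N\mu w$. Since $(N\varepsilon)^{-\gamma}=\varepsilon$,
$$1\le L\le N,\qquad N/L\le2/(\mu w),\qquad L^{-\gamma}\le2^\gamma\mu w,\qquad Lp\ge w/2. \tag{5.4}$$
Split the segment into $N/L$ blocks of $L$ successive elements.

*Truncation.* Let $\xi_i'=\xi_i1\{|\xi_i|\le\tau\}$. Since $E|\xi_i|^s\le Cp$,
$$E|\xi_i-\xi_i'|\le Cpb,\qquad E\xi_i'^2\le Cp\max(1,b^2/\mu).$$
Let $\nu$ be the number of visits to $Q$ in a block, and let $\ell=12\Lambda Lp/w\ge6\Lambda$. Define the block variable $Z=1\{\nu\le\ell\}\sum\xi_i'$.

If $w=p$, the indicator is always one. Suppose $w=\mu$. On $\{\nu>\ell\}$ there are at least $\nu(\nu-2\Lambda-1)\ge\nu\ell/2$ ordered pairs of visits at distance at least $\Lambda$. Condition 3 gives
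$$E\nu1\{\nu>\ell\}\le2\Lambda L^2p^2/\ell\le Lp\mu.$$
In both cases, therefore,
$$E\Big|NpS-\sum_{\rm blocks}(Z-EZ)\Big|\le CNpb,\qquad |Z|\le H:=\tau\ell\le CNpb. \tag{5.5}$$

*Variances.* We claim that
$$V:=\sum_{\rm blocks}\mathrm{var}(Z)\le C\{Np\,\sigma(h)\}^2. \tag{5.6}$$
If $\mu\ge p$, then $L\le N\mu^2$. Treating lags below and above $\Lambda$ separately,
$$V\le CN\{p\max(1,b^2/\mu)+L\tau^2p^2\}\le C\{Np+(Npb)^2\}.$$

Now let $\mu<p$. Then $p>\sqrt\varepsilon$, $\mu=\varepsilon/p$ and $L\le N\mu p=\varepsilon^{-1/\gamma}$. If $s\le2$, then $b^2/\mu\ge1$ and $V\le CNLpb^2/\mu\le C(Npb)^2$.

If $s>2$, put $\kappa=1-2/s$. Hölder's inequality with Condition 3, and Lemma 5.1(1), give
$$|\mathrm{cov}(\xi_0',\xi_j')|\le Cp\min(p,j^{-\gamma}/p)^\kappa,\qquad j\ge\Lambda.$$
The covariances at smaller lags are $O(p)$. Split the sum over lags at $L_1=p^{-2/\gamma}$ and use (5.4). For $\gamma\kappa\ne1$ this yields
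$$\sum_{1\le j<L}\min(p,j^{-\gamma}/p)^\kappa\le C(L_1p^\kappa+L\mu^\kappa).$$
For $\gamma\kappa=1$, which means $\zeta=a$, the sum is at most $CL_1p^\kappa\lambda^2$, because $L/L_1\le y^{-2/\gamma}$. The gaps in the segment only increase the lags. Thus
$$V\le C(Np)^2\{(Np)^{-1}+N^{-1}p^{-2\zeta}\lambda^2+b^2\},$$
and (5.6) follows from (5.1).

*The first assertion.* Apply Lemma 5.1(2) to the odd blocks and to the even blocks separately. By (5.4), the total coupling error in $L_1$ is at most $C(N/L)HL^{-\gamma}\le CH$. Each centered sum of independent variables has $L_1$ norm at most $\sqrt V$. Now use (5.5) and (5.6).

*The second assertion.* Apply Lemma 5.1(2) to all the blocks together. By (2.1) they are more than $L/J$ apart, so the coupling error is at most $CJ^\gamma H$.

Let $S^*=\sum(Z^*-EZ^*)$, whose terms are bounded by $2H$. If $\sqrt V\ge20H$, the Berry–Esseen inequality gives $P(S^*\ge0)\ge0.4$. Otherwise Chebyshev's inequality gives $P(S^*\ge-40H)\ge3/4$. Since $E|NpS-S^*|\le CJ^\gamma Npb$ and $J\le C\log n$, Markov's inequality completes the proof. □

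Let $Q$ be the cube of side $h=h_j$ containing $x$. Let $P_Q$ minimize $E\{\theta(X_0)-P(X_0)\}^21_Q(X_0)$ over polynomials $P$ of degree less than $\bar k$, and put $T_j(x)=T(x;P_Q)$. Write $\tilde b(h)=(\log n)^{\gamma+2}b(h)$.

LEMMA 5.3. *We have $|T_j(x)-T(x)|\le Ch^{k-m}$. For the fit $\hat P$ from one segment, $W=h^m\{T(x;\hat P)-T_j(x)\}$ satisfies, for every $R>0$,*
$$P(|W|>R\sigma(h))\le C/R+Cn^{-c},\qquad P(W\ge-\tilde b(h))\ge\tfrac14,\qquad P(W\le\tilde b(h))\ge\tfrac14.$$

PROOF. Let $\phi(z)$ be the vector of monomials $((z-x)/h)^\beta1_Q(z)$, $|\beta|<\bar k$. By Condition 2, the eigenvalues of $A=p^{-1}E\phi(X_0)\phi(X_0)^\top$ lie in $[c,C]$. A polynomial with coefficient vector $f$ in this basis has $T$-value $h^{-m}e^\top f$ at $x$, where $e$ is deterministic and $\|e\|\le C$.

The Taylor polynomial of $\theta$ at $x$ has $T$-value $T(x)$ and is within $Ch^k$ of $\theta$ on $Q$. Its coefficients are therefore within $Ch^k$ of those of $P_Q$. This proves the first assertion and shows that $|P_Q|\le C$ on $Q$.

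Define, with sums over the segment,
$$\hat A=(Np)^{-1}\sum\phi(X_i)\phi(X_i)^\top,\qquad M=(Np)^{-1}\sum\phi(X_i)\{Y_i-P_Q(X_i)\}.$$
Then $EM=0$, and Lemma 5.2 gives $E\|\hat A-A\|+E\|M\|\le C\sigma(h)$. Outside an event of probability $C\sigma(h)$, we have $\|\hat A^{-1}\|\le C$ and $W=e^\top\hat A^{-1}M$. The tail bound follows from Markov's inequality.

Outside the same event,
$$|W-e^\top A^{-1}M|\le C\|\hat A-A\|\,\|M\|.$$
With probability $1-o(1)$ the right side is at most $C\sigma(h)^2\log n$, which is at most $Cb(h)\log n$ by (5.2). Apply the second assertion of Lemma 5.2 to a constant multiple of $\pm e^\top A^{-1}M$. □

A union bound over the grid would multiply the mixing coefficient by the number of grid points, which slow mixing does not permit. The next lemma avoids this. It combines a doubling argument in the manner of Hoffmann-Jørgensen (1974) with a Hilbert space covariance bound of the kind used by Dehling and Philipp (1982).

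LEMMA 5.4. *For each $\gamma_0>0$ there is $\eta=\eta(\gamma_0,d)>0$ with the following property. Let $E_1,\dots,E_K$ be random subsets of a set with at most $n^{d+1}$ elements. Suppose that, for all $i$ and $g$,*
$$P(i\in E_g)\le\eta,\qquad \alpha\big(\sigma(E_1,\dots,E_g),\sigma(E_{g+1},\dots,E_K)\big)\le n^{-\gamma_0}.$$
*Then, for large $n$, the probability that some element lies in at least $K/2$ of the sets is at most $n^{-\gamma_0/4}$.*

PROOF. Fix an integer $l_0>2(d+1)/\gamma_0$ and put $r=\lfloor K/2^{l_0+1}\rfloor$. Let $S_l$ be the set of elements lying in at least $2^lr$ of the $E_g$. It suffices to bound $P(S_{l_0}\neq\emptyset)$.

Fix $i$. Decoupling the indicators $1\{i\in E_g\}$ one at a time shows that their joint law is within $2Kn^{-\gamma_0}$ of the product law in total variation. Hence, for $\eta$ small enough,
$$P(i\in S_0)\le2^K\eta^r+2Kn^{-\gamma_0}\le3Kn^{-\gamma_0}.$$

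Put $z_l=n^{d+1-l\gamma_0/2}$, so that $\#S_0\le z_0$ and $z_{l_0}<1$. Fix $l<l_0$. Let $A_g$ consist of the elements lying in at least $2^lr$ of $E_1,\dots,E_g$. Define $B_g$ in the same way from $E_{g+1},\dots,E_K$. Replace either set by $\emptyset$ if it has more than $z_l$ elements.

On $\{\#S_l\le z_l\}$ no replacement occurs, and $S_{l+1}\subset\bigcup_g(A_g\cap B_g)$.

Apply Lemma 5.1(3) to the joint law of $(A_g,B_g)$ minus the product of its marginals. The associated scalar bilinear form is bounded by $4n^{-\gamma_0}$, and the indicator vectors of the sets have Euclidean norm at most $\sqrt{z_l}$. Since $A_g\subset S_0$,
$$E\#(A_g\cap B_g)\le\sum_iP(i\in A_g)P(i\in B_g)+8n^{-\gamma_0}z_l\le(3K+8)n^{-\gamma_0}z_l.$$
Markov's inequality gives
$$P(\#S_l\le z_l,\ \#S_{l+1}>z_{l+1})\le K(3K+8)n^{-\gamma_0/2}.$$
Summing over $l<l_0$ proves the lemma. □

LEMMA 5.5. *Let $G_d$ be the least integer with $2(3/4)^{G_d}\le\eta(1/d,d)/2$. Consider either of the following settings:*

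(1) *$G=G_d$, $\gamma\ge2/d$, $\gamma_0=1/d$, and $R$ is a sufficiently large constant;*

(2) *$G=K$, $\gamma_0=\gamma/2$ and $R=(\log n)^2$.*

*With probability at least $1-n^{-\gamma_0/4}$, for all $x\in U_n$ and all $j$,*
$$\max_{z\in I_j(x)}|z-T_j(x)|\le R\sigma(h_j)h_j^{-m},\qquad \mathrm{dist}(T_j(x),I_j(x))\le\tilde b(h_j)h_j^{-m}. \tag{5.7}$$

PROOF. Say that a group fails at $(x,j)$ in any of three cases: one of its $G$ values of $W$ has $|W|>R\sigma(h_j)$; all of them exceed $\tilde b(h_j)$; or all of them are below $-\tilde b(h_j)$. By Lemma 5.3, failure has probability at most
$$CG(1/R+n^{-c})+2(3/4)^G+2G\alpha(N).$$
In either setting this is at most $\eta(\gamma_0,d)$ for large $n$, and $\alpha(N)\le n^{-\gamma_0}$.

Apply Lemma 5.4, with $E_g$ the set of pairs $(x,j)$ at which group $g$ fails. If fewer than half the groups fail at $(x,j)$, the two medians defining $I_j(x)$ satisfy (5.7). □

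The function $T$ is Hölder continuous with exponent $\min(1,k-m)$. Passing from $U_n$ to $U$ thus costs at most $Cn^{-\min(1,k-m)}$, which is negligible in both theorems. We may therefore work at a point $x\in U_n$, on the event (5.7).

### 5.1 *Proof of Theorem 3.1*

Since $k\ge1$, (3.1) implies $\gamma\ge2/d$. So setting (1) of Lemma 5.5 applies, and $N\asymp n/\log n$. Put $\omega(h)=(Nh^d)^{-1/2}$. Let $h_*$ be the smallest dyadic bandwidth not below $N^{-1/(2k+d)}$, so that $\omega(h_*)\asymp h_*^k$.

We first show that (3.1) implies
$$\sigma(h)\le C\omega(h),\qquad h\le h_*. \tag{5.8}$$
As $a\ge1/2$, we have $(Np)^{-a}\le\omega(h)$. If $\zeta\le ad/(2k)$, then (5.1) gives $\varepsilon^{a/2}\le N^{-k/(2k+d)}\le C\omega(h)$, which proves (5.8). If $\zeta\le1/2$, then $\zeta<a$ and $\lambda=1$. In that case (5.1) gives $\varepsilon^{a/2}y^a\le\varepsilon^{a/2}y^\zeta\le\omega(h)$, and (5.8) holds again.

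When the inequalities in (3.1) are strict, we also have
$$b(h)\le Cn^{-c}\omega(h),\qquad h\le h_*. \tag{5.9}$$
Indeed, $a>1/2$ and $Np\ge n^c$ take care of $(Np)^{-a}$. If $\zeta<ad/(2k)$, then $\varepsilon^{a/2}\le Cn^{-c}\omega(h_*)$. If $\zeta<1/2$, then
$$\varepsilon^{a/2}y^a\le\varepsilon^{a/2}y^{1/2}\le\varepsilon^{(1/2-\zeta)/2}\omega(h).$$

Consequently, at every bandwidth $h_j\le h_*$ the extended interval contains $T_j(x)$. In part (1) this follows from (5.9) and the second bound in (5.7). In part (2) it follows from (5.8) and the first bound in (5.7), with $B\ge CR$. By Lemma 5.3, each of these intervals is at distance at most $Ch_*^{k-m}$ from $T(x)$.

After the step at bandwidth $h_*$, the current point lies in the extended interval of that bandwidth. By (5.7), (5.8) and Lemma 5.3, it is within $CBh_*^{k-m}$ of $T(x)$.

If $z'$ is the point of an interval $I$ nearest to $z$, then $|z'-t|\le\max\{|z-t|,\mathrm{dist}(t,I)\}$ for every real $t$. The later steps therefore preserve the bound $CBh_*^{k-m}$. This proves (1) and (2).

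If (3.1) fails, then $u>2k$ or $2\zeta v>d$. In both cases $D^*>2k+d$. Part (3) then follows from Lemma 5.6(1) below, since an estimator with the stated rate would give a consistent test between the two laws constructed there. □

### 5.2 *Proof of Theorem 3.2*

*Sufficiency.* Assume (a) and (b), and let $\pi=(k,\gamma,s)\in\Pi$ be the true parameter. Use setting (2) of Lemma 5.5, in which $N\asymp n/(\log n)^2$.

Fix $j$, write $h=h_j$, and suppress $x$. Put
$$\bar\Delta_j=T_j-T_{j-1}\ \ (T_{-1}=0),\qquad t=h^{k-m}\log n,\qquad A=(\log n)^3\sigma(h)h^{-m}.$$
By Lemma 5.3, (5.2) and (5.7),
$$|\bar\Delta_j|\le t/4,\qquad |\Delta_j-\bar\Delta_j|+|I_j|+|I_{j-1}|\le A, \tag{5.10}$$
$$|\Delta_j-\bar\Delta_j|\le\tfrac12(|I_j|+|I_{j-1}|)+2\tilde b(h)h^{-m}. \tag{5.11}$$
The error at level $j$ is $|\Delta_j-\bar\Delta_j|$ if $\Delta_j$ is retained, and $|\bar\Delta_j|$ otherwise. We show that it is at most
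$$\min(A,2t)+2e^{\sqrt{\log n}}n^{-\rho(\pi)}. \tag{5.12}$$

*Case 1: (2.2) fails.* Then $\Delta_j$ is discarded, and (5.10) gives $|\bar\Delta_j|\le\min(A,t)$.

*Case 2: (2.2) holds and $|\Delta_j|<t$.* Here $|\Delta_j-\bar\Delta_j|\le\min(A,2t)$, which suffices if $\Delta_j$ is retained. If it is discarded, (2.3) fails for $\pi'=\pi$. Hence $|\Delta_j|\le e^{\sqrt{\log n}}n^{-\rho(\pi)}$, and (5.12) bounds $|\bar\Delta_j|$.

*Case 3: (2.2) holds and $|\Delta_j|\ge t$.* If $\Delta_j$ is discarded, then $|\bar\Delta_j|\le|\Delta_j-\bar\Delta_j|\le A$, so the error is at most $\min(A,t)$.

Suppose it is retained, and let $\pi'$ be as in (2.3). Since $|\Delta_j|\ge t$, we have $k'<k$. From (2.2), (5.11) and $|\bar\Delta_j|\le|\Delta_j|/4$, we get $|\Delta_j|\le8\tilde b(h)h^{-m}$. The upper bound in (2.3), together with (5.3), now gives
$$|\Delta_j|\le8(\log n)^{\gamma+2}\min\{b(h),h^{k'}\}h^{-m}\le e^{\sqrt{\log n}}n^{-\rho^\circ(k',\gamma,s)}.$$
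This is uniform in $k'$, because $\rho^\circ\le1$.

The lower bound in (2.3) forces $\rho(\pi')>\rho^\circ(k',\gamma,s)$. By (b), it follows that $\rho(\pi)\le\rho^\circ(k',\gamma,s)$. The error is at most $2|\Delta_j|$, so (5.12) holds in this case too.

By (5.3) and (a), the quantity (5.12) is at most $n^{-\rho(\pi)+o(1)}$. There are $O(\log n)$ levels. By Lemma 5.3, $\sum_j\bar\Delta_j$ differs from $T(x)$ by at most $Cn^{-(k-m)/(d+2)}\le Cn^{-\rho^*(\pi)}$. Thus $\tilde T_n$ attains $\rho$.

*Necessity.* We use two-point arguments. The second is a time series version of the rare-event construction of Bahadur and Savage (1956). Call two stationary laws *close* if the laws of their first $n$ terms are within $1/2$ in total variation.

LEMMA 5.6. *Let $x_0$ be an interior point of $U$, and let $\pi=(k,\gamma,s)$ and $\pi'=(k',\gamma',s')$ be parameters. For large $n$:*

(1) *there are two close laws in $\mathcal P(\pi,2)$ whose values of $T(x_0)$ differ by at least $cn^{-\rho^*(\pi)}$;*

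(2) *there are two close laws, one in $\mathcal P(\pi,2)$ and one in $\mathcal P(\pi',2)$, whose values of $T(x_0)$ differ by at least $cn^{-\rho^\circ(k',\gamma,s)}$.*

PROOF. We describe a construction for a generic parameter $(k,\gamma,s)$. Choose $c_0$ small, and then $c_1$ small. For small $h$ and $0\le z\le u$, put $\mu=c_0h^z$ and $t=h^{k-az}\le1$.

Let $V\subset U$ be a union of disjoint cubes of side $h$, with total volume $w$. We use two designs:

- (I) $w=h^d$ and $L=1$;
- (II) $z\ge v$, $h^v\le w\le2h^v$ and $L=h^{-(z+v)/\gamma}$.

Let $\psi$ be a nonzero smooth function supported inside the unit cube, with $|\psi|\le1$. Let $g$ be $c_1h^k$ times the sum of the rescaled copies of $\psi$ on the cubes of $V$. Then $\pm g$ satisfy Condition 1 with $\Lambda=2$.

The function $\sum_{|\beta|=m}q_\beta D^\beta\psi$ is not identically zero, as its Fourier transform shows. We can therefore position one cube so that $|T(x_0;g)|\ge ch^{k-m}$.

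Consider a stationary hidden chain with states $0,+,-$, whose probabilities are
$$1-\mu w,\qquad \mu w(1+\chi t)/2,\qquad \mu w(1-\chi t)/2,$$
where $\chi\in\{0,1\}$. At each time the state is redrawn from this distribution with probability $1/L$, and otherwise it is kept. Given the chain, the observations are independent, with the following laws.

- In state $0$, $X$ has density $f_0=(1-\mu1_V)/(1-\mu w)$ on $U$, and $Y=0$.
- In state $\pm$, $X$ is uniform on $V$, and $Y=\pm g(X)/(\mu t)$.

Call the resulting law $P_\chi$. Under it, $X_0$ is uniform on $U$, $\theta=\chi g$, and
$$E(|Y_0|^s\mid X_0)^{1/s}\le c_1h^k/(t\mu^a)=c_1c_0^{-a}.$$

In design (I) the observations are independent. In design (II) the density of $(X_0,X_j)$ is a convex combination of $1$ and
$$(1-\mu w)f_0(x)f_0(x')+(\mu/w)1_V(x)1_V(x').$$
This is $1+O(c_0)$, since $\mu/w\le c_0$.

Moreover, $\alpha(j)$ is at most the mean total variation distance between the $j$-step law of the chain and its stationary law. In design (II) this gives
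$$\alpha(j)\le2\mu w(1-1/L)^j\le4c_0L^{-\gamma}e^{-j/L}\le4c_0\gamma^\gamma j^{-\gamma}.$$
Hence $P_\chi\in\mathcal P((k,\gamma,s),2)$ in both designs. The first $n$ states involve at most $1+n/L$ independent draws on average, and the times of these draws do not depend on $\chi$.

*Proof of* (2). Apply the construction to $(k',\gamma,s)$, with $u$, $v$ and $D^\circ$ computed for this parameter. Take $z=u$, so that $t=1$. Compare $P_1$ with the i.i.d. law obtained by keeping the chain in state $0$. Their total variation distance on $n$ terms is at most
$$(1+n/L)\mu w\le2c_0(1+nh^D),$$
where $D=u+d$ in design (I) and $D=(1+1/\gamma)(u+v)$ in design (II). Choose the design with $D=D^\circ$, and let $h=n^{-1/D^\circ}$. The two laws are then close.

Now replace $Y_i$ by $Y_i-g(X_i)$ under both laws, which keeps them close. The first law then has $\theta=0$, so it belongs to $\mathcal P(\pi,2)$ whatever $k$ is. The second is i.i.d. with $|Y_i|\le1$ and $\theta=-g$, so it belongs to $\mathcal P(\pi',2)$ whatever $\gamma'$ and $s'$ are. Their values of $T(x_0)$ differ by at least $ch^{k'-m}$.

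*Proof of* (1). If $D^*=D^\circ$, use (2) with $\pi'=\pi$. Otherwise compare $P_1$ with $P_0$, both constructed for $\pi$.

One draw of the state contributes Kullback–Leibler divergence at most $\mu wt^2$. The law of the observations given the states does not depend on $\chi$. So the divergence between the two samples is at most
$$(1+n/L)\mu wt^2\le2c_0(1+nh^D).$$
Here $D=2k+d$ in design (I) with $z=0$, and $D=2k+2\zeta v$ in design (II) with $z=v$. Choose the design with $D=D^*$, and let $h=n^{-1/D^*}$. By Pinsker's inequality the laws are close. Their values of $T(x_0)$ differ by at least $ch^{k-m}$. □

Suppose an estimator attained a function $\rho$ violating (a) or (b), even at the single point $x_0$. Under both laws in the corresponding part of Lemma 5.6, its error would be of smaller order than their separation, with probability tending to one. It would thus yield a test with both error probabilities tending to zero. This is impossible for close laws, and Theorem 3.2 is proved. □

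### 5.3 *Proof of Corollary 3.3*

If $k$ is constant, condition (b) is vacuous. If $(\gamma,s)$ is constant, (b) follows from $\rho^*(k',\gamma,s)\le\rho^\circ(k',\gamma,s)$. This proves (1).

For (2), suppose first that $m=0$ and $k_2\le ad$. For $k'<k$,
$$\rho^\circ(k',\gamma,s)=\min\Big\{\frac{k'}{k'/a+d},\ \frac{a\gamma}{2(1+\gamma)}\Big\}.$$
Since $a\ge1/2$, the first entry is at least $k'/(2k'+d)\ge\rho^*(\pi')$. The second entry is at least $\rho^*(\pi)$. So (b) holds for $\rho^*$.

Conversely, as $\gamma\to0$, both $\rho^*(k,\gamma,s)/\gamma$ and $\rho^\circ(k,\gamma,s)/\gamma$ tend to
$$\Phi(k)=\frac{k-m}{k/a+\min(k/a,d)}.$$
If $m\ge1$ or $k_2>ad$, then $\Phi(k_1)<\Phi(k_2)$. Hence (b) fails for $\pi=(k_2,\gamma,s)$ and $\pi'=(k_1,1,s)$ when $\gamma$ is small. □
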